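\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lam}{\widehat{\lambda}}
\newcommand{\lamG}{\widehat{\lambda}_{\mathcal{G}}}
\newcommand{\DA}{\Delta^{\mathrm{A}}}
\newcommand{\DD}{\Delta^{\mathrm{D}}}
\newcommand{\bA}{\beta^{\mathrm{A}}}
\newcommand{\bD}{\beta^{\mathrm{D}}}
\newcommand{\rD}{\rho^{\mathrm{D}}}
\newcommand{\Ua}{\hat{U}^{\mathrm{A2a}}}
\newcommand{\Ub}{\hat{U}^{\mathrm{A2b}}}
\newcommand{\Uc}{\hat{U}^{\mathrm{A3}}}
\newcommand{\Uas}{\hat{U}^{\mathrm{A2a}*}}
\newcommand{\Ubs}{\hat{U}^{\mathrm{A2b}*}}
\newcommand{\Ucs}{\hat{U}^{\mathrm{A3}*}}
\newcommand{\Uz}{\hat{U}^{\mathrm{A3}}_{0}}
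\newcommand{\Da}{\hat{U}^{\mathrm{D2a}}}
\newcommand{\Dc}{\hat{U}^{\mathrm{D3}}_{2}}
\newcommand{\ma}{a_{2\mathrm{a}}}
\newcommand{\mb}{a_{2\mathrm{b}}}

\begin{document}

\title{Equilibria of Dynamic Resilient Network Games:\\ A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two-stage game of Nugraha, Cetinkaya, Hayakawa, Ishii, and Zhu, in which an attacker jams edges of a graph and a defender recovers them under energy constraints. Their main theorem selects a subgame perfect equilibrium from four candidates. As printed, the theorem is false: on a path with three vertices, the attacker can beat all four by stopping at an intermediate time. We give a short proof of the theorem in every instance where one of the candidates is an equilibrium, and hence in every instance where it is true. The proof compares four numbers and uses the convexity of one function. We also give an explicit condition on the recovery cost under which the theorem holds, and show that finitely many additional stopping times yield an equilibrium for all parameter values of the model.
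\end{abstract}

\section{Introduction}

Agents that cooperate over wireless links can be cut off from one another by jamming. When the network operator is able to restore links, and both jamming and restoring consume energy, each side must anticipate the decisions of the other. Sequential games on graphs are a natural model for this interaction.

The work \cite{chen} studies a game in which links are created, attacked, and recovered, and finds its subgame perfect equilibria by backward induction. In \cite{nug}, the players choose the durations of their actions as well as the links, subject to energy constraints. The main result there, \cite[Theorem~III.4]{nug}, gives inequalities that decide which of four combined strategies is an equilibrium. Its proof consists of an analysis of three connectivity cases, three lemmas, and a comparison in six steps. We know of no other proof. The later work \cite{roll} moves to discrete time, noting that the choice of timings complicates the analysis.

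However, the argument in \cite{nug} keeps the number of recovered edges fixed while it varies the duration of the attack. The defender's best number of edges can depend on that duration, and when it does the theorem can fail. The printed statement therefore cannot be proved without a further hypothesis.

In this paper, we prove it under the weakest possible one, namely that some candidate is an equilibrium. More specifically, we show for all parameter values that the selected candidate is the best among the attacks that are empty, stop when recovery could begin, or exhaust the attacker's energy. A convexity argument then excludes all other durations whenever the number of recovered edges is fixed, as it is in the argument of \cite{nug}. The proof, in Appendix~\ref{app:main}, uses no connectivity cases and no result of \cite{nug}.

Two further results deal with the dependence that \cite{nug} leaves out. They are not needed for the short proof. The first shows that the theorem holds if the unit recovery cost is at least $1$, or at least $n+\lambda-2$ times the defender's recharge rate, where $n$ is the number of agents and $\lambda$ is the edge connectivity. The second finds an equilibrium for all parameter values of the model by adding finitely many stopping times.

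The model, the four candidates, and the list of cases are due to \cite{nug}. The form in which we write the utilities appears in \cite[Eq.~(22) and Appendix~A]{nug}, and the sign comparisons in our proof are condensed versions of the three lemmas there. Our Lemma~\ref{lem:mono} is an elementary instance of monotone comparative statics \cite{ms}, which we prove directly.

Section~\ref{sec:model} describes the game, and Section~\ref{sec:analysis} states the results. Section~\ref{sec:example} presents the counterexample, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendices.

\section{Problem Formulation}\label{sec:model}

Like the theorem of \cite{nug}, our results concern a single round of the repeated game. Let $\G=(\mathcal{V},\E)$ be a connected undirected graph with $n\geq2$ vertices and edge connectivity $\lambda(\G)$. For a graph $\G'$ on $\mathcal{V}$, let $\lam(\G')$ be its edge connectivity if it is connected, and $1-c$ if it has $c\geq2$ components. When $a$ edges are attacked and $d\leq a$ of them are recovered, the generalized edge connectivity is
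\begin{equation}\label{eq:lam}
\lamG(a,d):=\min_{\substack{A\subseteq\E\\|A|=a}}\ \max_{\substack{D\subseteq A\\|D|=d}}\ \lam\big((\mathcal{V},(\E\setminus A)\cup D)\big).
\end{equation}

Player $p\in\{\mathrm{A},\mathrm{D}\}$ pays $\beta^p>0$ per edge and per unit of time, and can act on $m\geq1$ edges for at most $\Delta^p(m)>0$ units of time. The energy model of \cite{nug} gives
\begin{equation}\label{eq:energy}
\Delta^p(m)=\frac{K^p}{\beta^p m-\rho^p},
\end{equation}
where $K^p>0$ is the energy available when the action starts and $0<\rho^p<\min\{1,\beta^p\}$ is the recharge rate. We assume the form (\ref{eq:energy}) only where we say so.

The attacker moves first. An \emph{attack} is either $(0,0)$ or a pair $(a,t)$ with $1\leq a\leq|\E|$ and duration $0<t\leq\DA(a)$. The defender observes the attack and must wait for a dwell time $\gamma=\gamma^{\mathrm{D}}>0$. A feasible \emph{recovery} is either $(0,0)$ or a pair $(d,s)$ with $1\leq d\leq a$ and duration $0<s\leq\min\{\DD(d),t-\gamma\}$. An action of zero duration is identified with $(0,0)$. In \cite{nug}, the variables $a,t,d,s$ are written $m^{\mathrm{A}},\delta^{\mathrm{A}},m^{\mathrm{D}},\delta^{\mathrm{D}}$.

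With the rates
\begin{align*}
r(a)&:=-\lamG(a,0)-\bA a,\\
g(a,d)&:=\lamG(a,d)-\lamG(a,0),\\
\phi(a,d)&:=g(a,d)-\bD d,
\end{align*}
the utilities \cite[Eqs.~(5), (6)]{nug} are
\begin{align}
U^{\mathrm{A}}&=r(a)\,t-g(a,d)\,s,\label{eq:UA}\\
U^{\mathrm{D}}&=\lamG(a,0)\,t+\phi(a,d)\,s.\label{eq:UD}
\end{align}
Adding an edge never lowers $\lam$, so $g(a,d)$ is a nonnegative integer that is nondecreasing in $d$. Moreover,
\begin{equation}\label{eq:gpos}
r(a)\geq0,\ \ 1\leq d\leq a\quad\Longrightarrow\quad g(a,d)>0.
\end{equation}
Indeed, $r(a)\geq0$ gives $\lamG(a,0)<0$. Each set $A$ in (\ref{eq:lam}) either leaves a connected graph, for which $\lam\geq1$, or contains an edge joining two components, whose recovery raises $\lam$.

The defender's \emph{reply} to $(a,t)$ is the feasible recovery that maximizes (\ref{eq:UD}), or equivalently $\phi(a,d)s$. As in \cite{nug}, ties are resolved in favor of more edges and then of a longer duration. A reply with $d\geq1$ thus satisfies
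\begin{equation}\label{eq:reply}
\phi(a,d)\geq0,\qquad s=\min\{\DD(d),t-\gamma\}.
\end{equation}
Let $f(a,t)$ be the value of (\ref{eq:UA}) under the reply. A \emph{combined strategy} consists of an attack and a recovery. It is \emph{optimal} if the attack maximizes $f$ and the recovery is the reply to it. This is the subgame perfect equilibrium condition \cite[Eqs.~(10), (11)]{nug}.

\section{Game Analysis}\label{sec:analysis}

In this section, we introduce the four candidates, state the main theorem, and then discuss attacks of intermediate duration.

\subsection{Brief Summary of the Results}

Let $\theta(a):=\min\{\gamma,\DA(a)\}$. We call
\[
(0,0),\qquad (a,\theta(a)),\qquad (a,\DA(a))
\]
the \emph{endpoint attacks}. A combined strategy is \emph{endpoint-optimal} if its attack maximizes $f$ among the endpoint attacks and its recovery is the reply. All four candidates, listed in Table~\ref{tab:cand}, use endpoint attacks.

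The rule of \cite{nug} always selects an endpoint-optimal candidate (Theorem~\ref{thm:main}). Under (\ref{eq:energy}), this candidate is optimal if recovery is not too cheap (Proposition~\ref{prop:cost}), and in general it has to be compared with only finitely many other attacks (Proposition~\ref{prop:all}).

\begin{table}[t]
\caption{The four candidates of \cite{nug}}
\label{tab:cand}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Comb. Str. & Attack & Recovery\\
\hline
1 & $(0,0)$ & $(0,0)$\\
2a & $(a,\DA(a))$, $a\in\{\ma,a_0\}$ & $(0,0)$\\
2b & $(\mb,\theta(\mb))$ & $(0,0)$\\
3 & $(a_3,\DA(a_3))$ & $(d_3(a_3),\xi(a_3))$\\
\hline
\end{tabular}
\end{table}

\subsection{Subgame Perfect Equilibrium Analysis}

We first define the quantities in Table~\ref{tab:cand}. For $1\leq a\leq|\E|$, let $d_3(a)$ be the largest $d\in\{1,\dots,a\}$ that maximizes
\[
\phi(a,d)\min\{\DD(d),\DA(a)-\theta(a)\},
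\]
and let $\xi(a):=\min\{\DD(d_3(a)),\DA(a)-\theta(a)\}$. Put
\[
\M:=\{a\in\{1,\dots,|\E|\}:\phi(a,d_3(a))<0\}.
\]
By these definitions, the reply to $(a,\DA(a))$ is $(0,0)$ if $a\in\M$ and $(d_3(a),\xi(a))$ otherwise. When $\DA(a)\leq\gamma$, we have $\xi(a)=0$ and the two coincide.

The attacker's simplified utilities are
\begin{align*}
\Ua(a)&:=r(a)\DA(a),\\
\Ub(a)&:=r(a)\theta(a),\\
\Uc(a)&:=r(a)\DA(a)-g(a,d_3(a))\,\xi(a).
\end{align*}
Denote their maxima over $1\leq a\leq|\E|$ by $\Uas$, $\Ubs$, $\Ucs$, and let $\ma$, $\mb$, $a_3$ be any corresponding maximizers. Let $\Uz$ be the maximum of $\Ua$ over $\M$, attained at $a_0$, with $\Uz:=-\infty$ if $\M$ is empty. Against $(\ma,\DA(\ma))$, the defender's utilities without and with recovery are
\begin{align*}
\Da&:=\lamG(\ma,0)\DA(\ma),\\
\Dc&:=\Da+\phi(\ma,d_3(\ma))\,\xi(\ma).
\end{align*}

Finally, we say that the \emph{truncation condition} holds if, whenever $\gamma<t<\DA(a)$, the replies $(d,s)$ to $(a,t)$ and $(d',s')$ to $(a,\DA(a))$ satisfy
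\begin{equation}\label{eq:trunc}
g(a,d)\,s\ \geq\ g(a,d')\min\{s',t-\gamma\}.
\end{equation}
In words, the reply to a shortened attack costs the attacker at least as much as the reply to the full attack would if it were cut short. By (\ref{eq:reply}), equality holds in (\ref{eq:trunc}) when $d=d'$, which is the situation treated in \cite[Section~III-B]{nug}.

The following is our version of \cite[Theorem~III.4]{nug}.

\begin{theorem}\label{thm:main}
For any positive $\DA$ and $\DD$, the cases below are exhaustive, and the combined strategy selected in each of them is endpoint-optimal:
\begin{enumerate}
\item Combined Strategy 1 if $\Uas<0$.
\item Combined Strategy 2a if $\Uas\geq0$ and
\begin{enumerate}
\item $\Dc<\Da$, or
\item $\Dc\geq\Da$ and
\begin{enumerate}
\item $\Ucs<\Ubs$ and $\Uz\geq\Ubs$, or
\item $\Ucs\geq\Ubs$ and $\Uz>\Ucs$.
\end{enumerate}
\end{enumerate}
Here $\ma$ edges are attacked in a), and $a_0$ edges in b).
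\item Combined Strategy 2b if $\Uas\geq0$, $\Dc\geq\Da$, $\Ubs>\Ucs$, and $\Ubs>\Uz$.
\item Combined Strategy 3 if $\Ucs\geq\Ubs\geq0$, $\Dc\geq\Da$, and $\Uz\leq\Ucs$.
\end{enumerate}
The selected strategy gives the attacker the utility
\begin{equation}\label{eq:W}
W:=\max\{0,\ \Ubs,\ \Uz,\ \Ucs\}.
\end{equation}
It is optimal whenever any one of the four candidates is optimal. In particular, it is optimal under the truncation condition.
\end{theorem}

\begin{remark}
The statement in \cite{nug} asserts that the selected candidate is always optimal. In any instance where that assertion is true, some candidate is optimal, so Theorem~\ref{thm:main} covers every such instance.

There are three minor differences in the formulation. We read the range of $\M$, printed as $\{0,|\E|\}$, as all sizes of a nonempty attack. In 2)b)i) we allow $\Uz=\Ubs$, as \cite[Table~IV]{nug} does, so that the cases are exhaustive. For empty $\M$, \cite[Appendix~G]{nug} takes $\Uz=0$. The printed conditions of 2)b) then fail because $\Uas$ and $\Ubs$ have the same sign, and those of 3) and 4) imply ours. Hence no case is lost.
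\end{remark}

\subsection{Discussion on the Attack Duration}

We now examine how the reply depends on the duration of the attack. Against a longer attack, the defender may save energy by recovering fewer edges, but it never recovers more.

\begin{lemma}\label{lem:mono}
Suppose that $\DD$ is nonincreasing. Let $\gamma<t<t'\leq\DA(a)$, and let $(d,s)$ and $(d',s')$ be the replies to $(a,t)$ and $(a,t')$. Then $d\geq d'$. If $s'\leq t-\gamma$, the two replies are equal.
\end{lemma}

This leads to a condition that can be checked directly from the parameters.

\begin{proposition}\label{prop:cost}
Suppose that $\DD$ is constant, or that it has the form (\ref{eq:energy}) with
\begin{equation}\label{eq:cost}
\bD\ \geq\ \min\big\{1,\ (n+\lambda(\G)-2)\,\rD\big\}.
\end{equation}
Then the truncation condition holds, and so the strategy selected in Theorem~\ref{thm:main} is optimal.
\end{proposition}

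Condition (\ref{eq:cost}) does not involve the stored energies, so it applies to all rounds of the repeated game at once. It always holds for $n=2$. It also holds for every connected graph on four vertices when $\bD=0.6$ and $\rD=0.1$, the values given in \cite[Section~V]{nug}.

When (\ref{eq:cost}) fails, the attacker may prefer to stop at the last moment before the reply changes. Let $\mathcal{S}(a)$ consist of those numbers
\begin{equation}\label{eq:S}
\gamma+\frac{\phi(a,d)}{\phi(a,e)}\,\DD(d),\qquad 1\leq e<d\leq a,\ \ \phi(a,e)>0,
\end{equation}
that lie in the interval $(\gamma,\DA(a))$.

\begin{proposition}\label{prop:all}
Suppose that $\DD$ is nonincreasing, as it is under (\ref{eq:energy}). The strategy selected in Theorem~\ref{thm:main} is optimal if and only if $f(a,t)\leq W$ for all $a$ and all $t\in\mathcal{S}(a)$. Otherwise, the best of these finitely many attacks, together with its reply, is optimal.
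\end{proposition}

\section{Numerical Example}\label{sec:example}

In this section, we show that all four candidates can fail to be optimal. All values below are exact.

Let $\G$ be the path on three vertices. Then $\lamG(1,0)=\lamG(2,1)=-1$, $\lamG(2,0)=-2$, and $\lamG(1,1)=\lamG(2,2)=1$. Take $\gamma=1$ and
\begin{align*}
\bA&=0.4, & \rho^{\mathrm{A}}&=0.2, & K^{\mathrm{A}}&=3.6,\\
\bD&=0.5, & \rD&=0.4, & K^{\mathrm{D}}&=0.6.
\end{align*}
In the notation of \cite{nug}, this is the first round, started at time $0$, with $\gamma^{\mathrm{A}}=0.25$, $\kappa^{\mathrm{A}}=3.55$, and $\kappa^{\mathrm{D}}=0.1$. We obtain
\begin{gather*}
\DA(1)=18,\quad \DA(2)=6,\quad \DD(1)=6,\quad \DD(2)=1,\\
r(1)=0.6,\qquad r(2)=1.2,\\
g(1,1)=2,\qquad g(2,1)=1,\qquad g(2,2)=3,\\
\phi(1,1)=1.5,\qquad \phi(2,1)=0.5,\qquad \phi(2,2)=2.
\end{gather*}

Against an attack $(2,t)$ with $2\leq t\leq6$, the defender gains $2$ by recovering two edges and $0.5(t-1)$ by recovering one. The reply is therefore $(2,1)$ for $t\leq5$ and $(1,t-1)$ for $t>5$. Table~\ref{tab:ex} lists all five endpoint attacks, followed by two intermediate ones.

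\begin{table}[t]
\caption{Attacks on the path with three vertices}
\label{tab:ex}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
Attack $(a,t)$ & Reply $(d,s)$ & $f(a,t)$\\
\hline
$(0,0)$ & $(0,0)$ & $0$\\
$(1,1)$ & $(0,0)$ & $0.6$\\
$(2,1)$ & $(0,0)$ & $1.2$\\
$(1,18)$ & $(1,6)$ & $10.8-12=-1.2$\\
$(2,6)$ & $(1,5)$ & $7.2-5=2.2$\\
\hline
$(2,4.5)$ & $(2,1)$ & $5.4-3=2.4$\\
$(2,5)$ & $(2,1)$ & $6-3=3$\\
\hline
\end{tabular}
\end{table}

Here $\M$ is empty, $\ma=1$, $\Dc-\Da=9$, and $\Ucs=2.2>\Ubs=1.2$. Item 4) of \cite[Theorem~III.4]{nug} thus declares the attack $(2,6)$ optimal. However, the attack $(2,4.5)$ earns $2.4>2.2$. The defender's best responses to these two attacks are unique, so the failure does not depend on the tie rule. Since $\mathcal{S}(1)=\emptyset$ and $\mathcal{S}(2)=\{5\}$, Proposition~\ref{prop:all} shows that the attack $(2,5)$ is optimal.

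The example does not affect the bound on the consensus time in \cite[Section~IV]{nug}. Its proof uses the equilibrium only through the fact that an empty attack has zero duration.

\section{Conclusion}\label{sec:concl}

The cases in the equilibrium theorem of \cite{nug} identify the largest of the four numbers in (\ref{eq:W}). This gives a short proof of the theorem wherever it is true, which includes the parameter range (\ref{eq:cost}). Outside that range, an attacker may profit from stopping just before the defender changes the number of recovered edges, and the times (\ref{eq:S}) account for this. It would be of interest to know whether the same effect arises for other measures of connectivity.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Endpoint attacks.} We have $f(0,0)=0$, $f(a,\theta(a))=\Ub(a)$, and
\begin{equation}\label{eq:full}
f(a,\DA(a))=
\begin{cases}
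\Ua(a), & a\in\M,\\
\Uc(a), & a\notin\M.
\end{cases}
\end{equation}
Hence no endpoint attack earns more than $W$. We show that the selected strategy earns $W$ and that its recovery is the reply.

Both $\Ua(a)$ and $\Ub(a)$ are positive multiples of $r(a)$, and $\Uc(a)\leq\Ua(a)$. In 1), every $r(a)$ is negative, so $W=0=f(0,0)$. Outside 1), some $r(a)$ is nonnegative, so $0\leq\Ubs\leq W\leq\Uas$. In 2)a), the hypothesis gives $\ma\in\M$, and the selected attack earns $\Uas$, which must then equal $W$.

If instead $\Dc\geq\Da$, then 2)b), 3), and 4) say that the maximum $W$ is attained by $\Uz$, $\Ubs$, and $\Ucs$, respectively, with ties going first to $\Ucs$ and then to $\Uz$. So the cases are exhaustive, and the selected strategy earns $W$. Its recovery is the reply, except possibly in 4) with $a_3\in\M$. But in that case
\[
0\leq\Uc(a_3)\leq\Ua(a_3)\leq\Uz\leq\Uc(a_3).
\]
Thus $r(a_3)\geq0$ and $g(a_3,d_3(a_3))\xi(a_3)=0$. By (\ref{eq:gpos}), $\xi(a_3)=0$, so the recovery is the reply $(0,0)$ here too.

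This proves endpoint-optimality. If any candidate is optimal, then an endpoint attack maximizes $f$, and so the selected strategy is optimal.

\emph{Other attacks.} Assume the truncation condition. If $t\leq\theta(a)$, then $f(a,t)=r(a)t\leq\max\{0,\Ub(a)\}\leq W$. If $\gamma<t<\DA(a)$, then (\ref{eq:trunc}) gives
\[
f(a,t)\leq r(a)\,t-g(a,d')\min\{s',t-\gamma\}.
\]
The right-hand side is convex in $t$, and equals $f(a,t)$ at $t=\gamma$ and at $t=\DA(a)$. It is therefore at most $W$ in between. Hence $W$ is the maximum of $f$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

Write $u=t-\gamma$, $\phi=\phi(a,d)$, and $\phi'=\phi(a,d')$. Both $\phi$ and $\phi'$ are nonnegative. The defender's ranking of recoveries does not depend on the attack duration, and every recovery feasible against $t$ is feasible against $t'$. If $s'\leq u$, then $(d',s')$ is feasible against $t$, so the replies are equal.

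If $s'>u$, then $(d',u)$ is feasible against $t$, so
\begin{equation}\label{eq:compare}
\phi' u\leq\phi s.
\end{equation}
Suppose that $d<d'$. The tie rule makes (\ref{eq:compare}) strict, so $d\geq1$ and, since $s\leq u$, also $\phi>\phi'$. As $\DD(d)\geq\DD(d')\geq s'$, the recovery $(d,s')$ is feasible against $t'$. It is strictly better than $(d',s')$, a contradiction.\hfill$\square$

\section{Proof of Proposition~\ref{prop:cost}}

We keep the notation of Appendix~\ref{app:mono} with $t'=\DA(a)$, and write $g=g(a,d)$, $g'=g(a,d')$, $\beta=\bD$, and $\rho=\rD$. If $s'\leq u$, then (\ref{eq:trunc}) is an equality by Lemma~\ref{lem:mono}. Let $s'>u$, so that we have to prove $g'u\leq gs$. The lemma gives $d\geq d'\geq1$ and hence $g\geq g'$, which settles the case $s=u$.

By (\ref{eq:reply}), the remaining case is
\[
s=\DD(d)<u<s'\leq\DD(d').
\]
Then $d>d'$ and $\DD$ is not constant, so (\ref{eq:energy}) and (\ref{eq:cost}) apply. The recovery $(d,s)$ is feasible against $t'$ and has more edges than the reply to $t'$. Therefore $\phi\DD(d)<\phi's'\leq\phi'\DD(d')$. In particular $\phi'>0$, and (\ref{eq:energy}) yields
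\begin{equation}\label{eq:N}
\beta N<\rho(\phi-\phi'),\qquad N:=\phi d'-\phi'd=gd'-g'd.
\end{equation}
We claim that the integer $N$ is at most $0$.

Suppose first that $\beta\geq(n+\lambda(\G)-2)\rho$. All values of $\lamG$ lie between $1-n$ and $\lambda(\G)$, and $\phi'>0$ implies $g'\geq1$. Hence $\phi-\phi'\leq g-g'\leq n+\lambda(\G)-2$, and (\ref{eq:N}) gives $N<1$.

Suppose next that $\beta\geq1$. Then $\phi'>0$ implies $g'\geq d'+1$. Adding an edge raises $\lam$ by at most one, except for the edge that makes the graph connected. That edge is a bridge and raises $\lam$ from $-1$ to $1$. Applying this to a set $A$ that attains $\lamG(a,0)$ in (\ref{eq:lam}), we obtain $g\leq d+1$. Hence $N\leq(d+1)d'-(d'+1)d<0$.

In both cases $g'\phi-g\phi'=\beta N\leq0$. Together with (\ref{eq:compare}), this gives
\[
g'\phi'u\leq g'\phi s\leq g\phi's,
\]
and we divide by $\phi'$.\hfill$\square$

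\section{Proof of Proposition~\ref{prop:all}}

As shown in Appendix~\ref{app:main}, endpoint attacks and attacks with $t\leq\theta(a)$ earn at most $W$; neither bound uses the truncation condition. It thus suffices to find, for each $a$ and each $\gamma<t<\DA(a)$, some $T\in\mathcal{S}(a)\cup\{\DA(a)\}$ with
\begin{equation}\label{eq:dom}
f(a,t)\leq\max\{f(a,\gamma),f(a,T)\}.
\end{equation}

Let $\sigma_0(x):=0$, and $\sigma_e(x):=\min\{\DD(e),x-\gamma\}$ for $1\leq e\leq a$. Put $F_e(x):=\phi(a,e)\sigma_e(x)$. For $\gamma<x\leq\DA(a)$, the reply to $(a,x)$ is $(e,\sigma_e(x))$, where $e$ is the largest index maximizing $F_e(x)$.

Let $d$ be this index at $x=t$, and let $T$ be the supremum of the durations with index $d$. By continuity, $d$ is still a maximizer at $T$, so the index at $T$ is at least $d$. By Lemma~\ref{lem:mono}, it equals $d$. The convex function $r(a)x-g(a,d)\sigma_d(x)$ therefore agrees with $f(a,x)$ at $x=\gamma,t,T$, which proves (\ref{eq:dom}).

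It remains to show that $T\in\mathcal{S}(a)$ if $T<\DA(a)$. By Lemma~\ref{lem:mono}, the index is a constant $e<d$ just to the right of $T$. The continuous piecewise linear function $F_e-F_d$ is positive there and zero at $T$, so its right slope at $T$ is positive. Since $F_d$ is nondecreasing, $F_e$ has positive right slope. This means that $e\geq1$, $\phi(a,e)>0$, and $\sigma_e(T)=T-\gamma$. If $T-\gamma<\DD(d)$, then $F_e(T)=F_d(T)$ would give $\phi(a,e)=\phi(a,d)$, and the two slopes would be equal. Hence $\sigma_d(T)=\DD(d)$, and $F_e(T)=F_d(T)$ reads
\[
\phi(a,e)(T-\gamma)=\phi(a,d)\DD(d).
\]
Thus $T$ has the form (\ref{eq:S}).\hfill$\square$

\end{document}
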